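\documentclass[12pt]{article}
\usepackage{amssymb, amsmath, amsthm}

\def\R{{\mathbf R}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\diam}{\operatorname{diam}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Combinatorial Data Fusion under Linear Inequalities:\\
a Flow-Cut Gap of Order $2^{\log^* n}$ in Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Each vertex of a weighted undirected graph on $n$ vertices carries a convex subset of $\R^d$,
such as the solution set of a system of linear inequalities.
\textit{Convex data fusion} asks for a cheapest set of edges whose deletion leaves the sets
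in each component with a common point.
We prove that the natural linear programming relaxation has integrality gap
$O(d^3\, 2^{\log^* n})$, and that the gap can be $\Omega(d\, 2^{\log^* n})$ when $n$ is large
in terms of $d$. For every fixed $d$ the worst gap is therefore $\Theta(2^{\log^* n})$;
region growing gives only $O(\log n)$.
When the inequalities are given explicitly, a randomized algorithm attains the upper bound in
expected time polynomial in the input size, with $d$ part of the input.
A feasibility oracle alone suffices to estimate the optimum to the same accuracy.
The case $d=1$ shows that the flow-cut gap of undirected \textit{triangle-cast} with $\ell$
source-sink pairs is $\Theta(2^{\log^* \ell})$, and in particular is unbounded.
The proofs adapt recursions from differentially private learning.
\end{abstract}

\section{Machine learning context}

\subsection{Labels constrained by inequalities}
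Suppose that each object in a set $V$ is to be labelled by a vector in $\R^d$, using two
kinds of evidence.
\begin{enumerate}
\item \textbf{Measurements: } The label of $v$ must satisfy some linear inequalities,
whose solution set is $K_v$.
\item \textbf{Links: } A weighted edge $\{u,v\}$ is evidence that $u$ and $v$ have the same label.
\end{enumerate}
A group of linked objects may have measurements with no common solution. Some links must then
be discarded, and we wish to discard as little weight as possible.

This is an instance of the combinatorial data fusion problem of Darling, Harris, Phulara \&
Proos \cite{dar}. They work with explicit lists of forbidden sets, mainly on trees.
They leave two subjects for later work: linear programming relaxations, and forbidden sets
defined by infeasibility of linear inequalities. This paper treats the two together, on
arbitrary graphs.

\subsection{Example: travelers in uniform motion}
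A sighting places a traveler in a convex polygon $Q$ of the plane at time $t$. If travelers move
at constant velocity, a label is a pair (initial position $a$, velocity $c$), and the sighting
imposes the linear inequalities $a+tc\in Q$. Links join sightings which carry similar names.
Here $d=4$, however many sightings there are. The bounded speed model of \cite{dar} also fits
our setting, but there $d$ grows with the number of observation times.

\subsection{Scope of the present work}
We compare the optimum with the lower bound obtained by fractionally packing trees which span
inconsistent measurements. Table \ref{t:gaps} shows how far apart the two can be.
For inequalities we determine the dependence on $n$ up to a constant factor.
We do not determine the exponent of $d$, which lies between $1$ and $3$.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|l|}
\hline
Source of conflicts & Worst gap & Reference \\
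\hline
Arbitrary forbidden pairs & $\Theta(\log n)$ & Garg et al.\ \cite{gvy} \\
Linear equations, $d$ fixed & $\Theta(1)$ & Proposition \ref{p:affine} \\
Linear inequalities, $d$ fixed & $\Theta(2^{\log^* n})$ & Theorem \ref{t:main} \\
\hline
\end{tabular}
\caption{Integrality gap of the relaxation (\ref{e:lp}) on graphs with $n$ vertices.}
\label{t:gaps}
\end{table}

\section{Problem statement}

\subsection{Convex sets as an independence system}
Let $G=(V,E,w)$ be a graph on $n$ vertices with positive edge weights. Components can be treated
separately, so assume $G$ is connected. Each vertex $v$ carries a non-empty convex set
$K_v\subseteq\R^d$, where $d\ge1$. Call $U\subseteq V$ \textbf{allowable} if the sets $K_v$,
$v\in U$, have a common point. A minimal set which is not allowable is a \textbf{forbidden set}.
By Helly's theorem, a forbidden set has at most $d+1$ elements.

A \textbf{labelling} $Y$ chooses a point $Y_v\in K_v$ for every $v$. It \textbf{splits} a set
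$A\subseteq V$ if it is not constant on $A$. Its cost is the total weight of the edges it splits.
The \textbf{convex data fusion problem} is to find a labelling of least cost $\OPT$.
Equivalently, $\OPT$ is the least weight of an edge set whose deletion makes every
component allowable.

\subsection{Linear programming relaxation}
Call a subtree of $G$ \textbf{inconsistent} if its vertex set is not allowable. Define
\begin{equation}\label{e:lp}
\LP:=\min\Big\{\sum_{e\in E} w(e)x_e:\ x\ge0,\ \sum_{e\in H}x_e\ge1
\text{ for every inconsistent subtree } H\Big\}.
\end{equation}
Clearly $\LP\le\OPT$. By duality, $\LP$ is the largest fractional packing of inconsistent
subtrees within the capacities $w$. When $G$ is a tree, (\ref{e:lp}) is the set cover relaxation
of \cite{dar}. In general it is the relaxation of Steiner multicut studied by Klein, Plotkin, Rao
\& Tardos \cite{kle}.

Put $T_0:=1$ and $T_{j+1}:=2^{T_j}$, and let $\log^* n$ be the least $j$ with $n\le T_j$.

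\begin{theorem}\label{t:main}
For an instance in dimension $d$, let $k\le n$ be the number of distinct sets among the $K_v$,
and put
\[
\gamma:=624\,d^2(d+2)\,2^{\log^* k}.
\]
\begin{enumerate}
\item[(a)] Every instance satisfies $\OPT\le\gamma\,\LP$.
\item[(b)] Suppose the weights are integers, and each $K_v$ is given by non-strict linear
inequalities with integer coefficients. A randomized algorithm finds a labelling of expected cost
at most $2\gamma\,\LP$, in expected time polynomial in the input size.
\item[(c)] If $n\ge2^{d^2}$ and $\log^* n\ge6$, then some instance in dimension $d$, with at most
$n$ vertices and with polytopes $K_v$, satisfies
\[
\OPT\ \ge\ 2^{-11}\,d\,2^{\log^* n}\,\LP\ >\ 0.
\]
\end{enumerate}
\end{theorem}

Parts (a) and (b) are proved in Section \ref{s:round}, and part (c) in Section \ref{s:lower}.

\textbf{Remark: } For $b$ arbitrary forbidden sets, Gupta, Nagarajan \& Ravi \cite{gup} give an
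$O(\log n\log b)$-approximation. For forbidden sets of size at most $d+1$, region growing as in
Garg, Vazirani \& Yannakakis \cite{gvy} bounds the gap by $O(d\log n)$. That logarithm is necessary
even for arbitrary forbidden pairs, so Helly's theorem alone cannot give (a).

There is also a route which avoids (\ref{e:lp}). With $m$ inequalities in all, one can list
$m^{O(d)}$ candidate labels and apply the uniform metric labelling algorithm of Kleinberg \&
Tardos \cite{kt}. This gives a $2$-approximation, with $d$ in the exponent of the running time.
In (b) the exponent is an absolute constant.

\subsection{Special case: triangle-cast}
An undirected capacitated graph has distinct terminals $s_1,\dots,s_\ell,t_1,\dots,t_\ell$.
The \textbf{triangle-cast} problem is the multicut problem in which $s_i$ must be separated from
$t_j$ whenever $i\le j$. Its \textbf{flow-cut gap} is the largest possible ratio of the minimum
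multicut to the maximum total flow between these pairs.

Chekuri, Kamath, Kannan \& Viswanath \cite{ckkv} introduced this traffic pattern in network
information theory, and proved a bound of $O(\log\ell)$ on the gap.
Chekuri \& Madan \cite{che} gave a $2$-approximation for the undirected problem by reduction to
uniform metric labelling. Their work leaves open whether the flow-cut gap is bounded.

\begin{corollary}\label{c:tri}
The flow-cut gap of undirected triangle-cast with $\ell$ pairs is $\Theta(2^{\log^*\ell})$.
\end{corollary}

The proof is in Section \ref{s:tri}.

\subsection{Methods borrowed from private learning}
Rounding (\ref{e:lp}) turns out to resemble the differentially private optimization of a unimodal
function, and we take several ideas from that subject.
\begin{enumerate}
\item The recursion on scales in Lemma \ref{l:scale} follows Beimel, Nissim \& Stemmer \cite{bns}.
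\item Fixing one coordinate at a time, in Theorem \ref{t:select}, follows Beimel, Moran,
Nissim \& Stemmer \cite{bmns}.
\item The random nested blocks in Lemma \ref{l:double} are modelled on the lower bounds of Bun,
Nissim, Stemmer \& Vadhan \cite{bun} and of Cohen, Lyu, Nelson, Sarl\'os \& Stemmer \cite{coh}.
The latter paper identifies $2^{\log^* N}$, up to lower order factors, as the price of private
quasi-concave optimization on $N$ points.
\end{enumerate}
The reproducible median algorithm of Impagliazzo, Lei, Pitassi \& Sorrell \cite{imp} is also close.
The contribution here is the application to graph cuts, with recursions tuned so that the upper
and lower bounds in fixed dimension differ only by a constant. No result about privacy is assumed.

\section{Choosing a label on a line}

\subsection{Goal}
Each vertex rates the points of a finite ordered set. We want every vertex to choose a point
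which it rates positively, so that vertices with similar ratings usually choose the same point.
Write $\clip(a):=\min\{1,\max\{0,a\}\}$.

\begin{definition}
A \textbf{score} on a finite totally ordered set $X$ is a function $q:X\to[0,1]$ with maximum $1$,
such that $q(y)\ge\min\{q(x),q(z)\}$ whenever $x<y<z$.
A number $L$ is \textbf{admissible for} $N$ if the following holds. For every finite family of
scores $(q_v)$ on a set of at most $N$ points, there are random points $(Y_v)$ with $q_v(Y_v)>0$
and, for every non-empty set $A$ of indices,
\[
\Pr[Y\text{ splits }A]\le L\,\Delta(A),\qquad
\Delta(A):=\max_{u,v\in A}\|q_u-q_v\|_\infty .
\]
\end{definition}

\begin{proposition}\label{p:line}
The number $312\cdot2^{\log^* N}$ is admissible for $N$.
\end{proposition}

Two lemmas prepare for the proof.

\subsection{Correlated sampling}
The first is the rounding scheme of Kleinberg \& Tardos \cite{kt}.

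\begin{lemma}\label{l:sample}
Let $X$ be finite, and let $g_v:X\to[0,1]$ be finitely many functions, each with maximum $1$.
There are random points $(Y_v)$ with $g_v(Y_v)>0$ and, for every non-empty $A$,
\[
\Pr[Y\text{ splits }A]\le\sum_{y\in X}\Big(\max_{v\in A}g_v(y)-\min_{v\in A}g_v(y)\Big).
\]
\end{lemma}

\begin{proof}
Draw independent pairs $(y,\theta)$ uniformly from $X\times[0,1)$. Vertex $v$ accepts the first
pair with $\theta<g_v(y)$, and sets $Y_v:=y$. The first pair accepted by any member of $A$ is
uniform on the region $\{\theta<\max_{v\in A}g_v(y)\}$, whose area is at least $1$. If this pair
has $\theta<\min_{v\in A}g_v(y)$, then all of $A$ accepts it. The rest of the region has the
area displayed.
\end{proof}

\subsection{Recursion on scales}

\begin{lemma}\label{l:scale}
Let $0<\eta<1/2$. If $L$ is admissible for $\lfloor\log_2N\rfloor+1$, then
\[
\frac{2L}{1-2\eta}+\frac7\eta
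\]
is admissible for $N$.
\end{lemma}

\begin{proof}
Padding with zeros, take $X=\{1,\dots,N\}$, and extend each $q_v$ by zero to all integers.
Put $S:=\lfloor\log_2N\rfloor$.

\textbf{Step I: agree on a scale. }
For an integer $s\ge0$ define
\[
h_v(s):=\max_J\min_{y\in J}q_v(y),
\]
where $J$ ranges over the blocks of $2^s$ consecutive integers. Then $h_v$ is non-increasing,
$h_v(0)=1$, and $h_v(S+1)=0$. Also $\|h_u-h_v\|_\infty\le\|q_u-q_v\|_\infty$.
For $0\le s\le S$ put
\[
q'_v(s):=\clip\left(\frac{\min\{h_v(s),\,1-h_v(s+1)\}-\eta}{1/2-\eta}\right).
\]
The minimum of a non-increasing function and a non-decreasing function is unimodal, and
$q'_v(s)=1$ at the largest $s$ with $h_v(s)\ge1/2$. Hence the $q'_v$ are scores on $S+1$ points.
By hypothesis there are random scales $s_v$ with $q'_v(s_v)>0$, which fail to be constant on $A$
with probability at most $2L\Delta(A)/(1-2\eta)$.

\textbf{Step II: agree on a grid point at that scale. }
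Condition on the scales. Fix $v$ and write $s:=s_v$. Since $h_v(s)>\eta$ and $h_v(s+1)<1-\eta$:
\begin{itemize}
\item the interval $O_v:=\{y:q_v(y)>\eta\}$ has at least $2^s$ points;
\item the interval $I_v:=\{y:q_v(y)>1-\eta\}$ has fewer than $2^{s+1}$ points.
\end{itemize}
For $y\in X$ divisible by $2^s$ define
\[
g_v(y):=\clip\left(\frac1\eta\min\Big\{q_v(y),\ \max_{|z-y|\le2^s}q_v(z)-(1-\eta)\Big\}\right),
\]
and set $g_v(y):=0$ for other $y$.

Take $z$ with $q_v(z)=1$. Some block of $2^s$ consecutive points of $O_v$ contains $z$.
This block contains a multiple $y$ of $2^s$, and $g_v(y)=1$. So Lemma \ref{l:sample} applies to
the family $(g_v)$. It returns points with $g_v(Y_v)>0$, and hence $q_v(Y_v)>0$.

Suppose that all members of $A$ have the same scale $s$. We claim that $Y$ splits $A$ with
probability at most $7\Delta(A)/\eta$. We may assume $\Delta(A)<\eta$. For $u,v\in A$ we have
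\[
\|g_u-g_v\|_\infty\le\Delta(A)/\eta<1.
\]
Thus a point $y_0$ at which one of these functions equals $1$ lies in the support of all of them.
The support of $g_v$ lies within distance $2^s$ of $I_v$, and so in a block of fewer than
$4\cdot2^s$ integers. All the supports therefore lie among the seven points $y_0+i2^s$ with
$|i|\le3$. Lemma \ref{l:sample} gives the claim. Add the bounds from the two steps.
\end{proof}

\subsection{Proof of Proposition \ref{p:line}}
\begin{proof}
Lemma \ref{l:sample}, with $g_v=q_v$, shows that $L_0:=2$ is admissible for $T_0+1=2$.
For $j\ge1$ we have $\lfloor\log_2(T_j+1)\rfloor+1=T_{j-1}+1$. Apply Lemma \ref{l:scale} with
$\eta=1/(2(j+1)^2)$. By induction,
\[
L_j:=\frac{2L_{j-1}}{1-(j+1)^{-2}}+14(j+1)^2
\]
is admissible for $T_j+1$. Now
\[
\prod_{j\ge1}\big(1-(j+1)^{-2}\big)^{-1}=2,\qquad\sum_{j\ge1}(j+1)^2\,2^{-j}=11.
\]
Hence $2^{-j}L_j\le2(2+14\cdot11)=312$. Take $j=\log^* N$.
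\end{proof}

\section{Rounding the relaxation}\label{s:round}

\subsection{From local consistency to a global labelling}
Let $\rho$ be a pseudometric on $V$. For $r\ge0$ write
\[
C_v(r):=\bigcap_{u:\ \rho(u,v)\le r}K_u .
\]
The triangle inequality gives
\begin{equation}\label{e:nest}
C_v\big(r+\rho(u,v)\big)\subseteq C_u(r).
\end{equation}

\begin{theorem}\label{t:select}
Suppose there are $k$ distinct sets among the convex sets $K_v\subseteq\R^d$, and that for some
$R>0$ every $C_v(R)$ is non-empty. Then there is a random labelling $Y$ such that, for every
non-empty $A\subseteq V$,
\[
\Pr[Y\text{ splits }A]\le624\,d^2\,2^{\log^* k}\,\frac{\diam_\rho(A)}{R}.
\]
\end{theorem}

\begin{proof}
Put $\delta:=R/d$ and $r_i:=R-i\delta$. We choose the coordinates of the labels in $d$ stages,
and maintain this invariant: after stage $i$, the $i$ coordinates chosen by $v$ are the first $i$
coordinates of some point of $C_v(r_i)$. It holds for $i=0$ by hypothesis. For $i=d$ it says that
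$Y_v\in C_v(0)\subseteq K_v$.

At stage $i$, group the vertices by the prefix $p\in\R^{i-1}$ which they have chosen so far.
Treat each group $V_p$ as follows.
\begin{enumerate}
\item \textbf{Candidates: } For each distinct set $C_v(r_{i-1})$ with $v\in V_p$, pick a number $t$
such that some point of that set begins with $(p,t)$. The invariant makes this possible.
Let $X_p$ be the set of numbers picked. Then $|X_p|\le\min\{n,2^k\}$, and so
$\log^*|X_p|\le\log^* k+1$.

\item \textbf{Scores: } For $v\in V_p$ and real $t$ define
\[
D_v(t):=\inf\{r\ge0:\text{ no point of }C_v(r)\text{ begins with }(p,t)\}\in[0,\infty],
\]
\[
q_v(t):=\clip\big((D_v(t)-r_i)/\delta\big).
\]

\item \textbf{Choice: } Apply Proposition \ref{p:line} to the restrictions of the $q_v$ to $X_p$.
The point returned for $v$ is its $i$th coordinate.
\end{enumerate}

We check that the $q_v$ are scores. The map $r\mapsto C_v(r)$ is a decreasing, right-continuous
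step function. So for $r\ge0$,
\begin{equation}\label{e:depth}
D_v(t)>r\iff\text{some point of }C_v(r)\text{ begins with }(p,t).
\end{equation}
By convexity, the $t$ which satisfy (\ref{e:depth}) form an interval. Hence $q_v$ is unimodal.
The candidate picked for $C_v(r_{i-1})$ has $D_v(t)>r_{i-1}$, so $q_v(t)=1$.
Moreover $q_v(t)>0$ implies $D_v(t)>r_i$, so the invariant is preserved.

By (\ref{e:nest}), $D_v(t)\le D_u(t)+\rho(u,v)$ for $u,v\in V_p$. Therefore
$\|q_u-q_v\|_\infty\le\rho(u,v)/\delta$. Given that $A$ lies within one group at the start of a
stage, that stage splits it with probability at most
\[
312\cdot2^{\log^* k+1}\,\diam_\rho(A)/\delta .
\]
Sum over the $d$ stages.
\end{proof}

\subsection{Proof of Theorem \ref{t:main}(a)}
Given edge lengths $x\ge0$, let $\rho$ be the shortest path pseudometric. Call $x$ \textbf{safe}
if every closed ball of radius $1/(d+2)$ is allowable.

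\begin{lemma}\label{l:safe}
If $x$ is not safe, it violates a constraint of (\ref{e:lp}). Given an oracle which decides
whether a set is allowable, one can in polynomial time either confirm that a rational $x$ is safe
or find such a constraint.
\end{lemma}

\begin{proof}
Test the $n$ balls. If the ball around $v$ is not allowable, shrink it to a forbidden set $F$ by
trying to remove each vertex in turn. In a shortest path tree rooted at $v$, the paths to $F$ form
an inconsistent subtree. Its length is at most $(d+1)/(d+2)<1$.
\end{proof}

For safe $x$, Theorem \ref{t:select} with $R=1/(d+2)$ splits each edge $e$ with probability at
most $\gamma x_e$. The expected cost is at most $\gamma\sum_ew(e)x_e$. An optimum solution of
(\ref{e:lp}) is safe by Lemma \ref{l:safe}, and part (a) follows.

\subsection{Algorithm: proof of Theorem \ref{t:main}(b)}
If $V$ is allowable, give every vertex the same label. Otherwise a spanning tree is inconsistent,
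so $\LP\ge1$.

\textbf{Step I: find safe lengths. }
For $B=1,2,4,\dots$, consider the polytope of all $x\in[0,1]^E$ which satisfy the constraints of
(\ref{e:lp}) and $\sum_ew(e)x_e\le B$. It is non-empty when $B\ge\LP$.
Given a separation oracle, the ellipsoid method finds a point of such a polytope, or proves it
empty, in polynomial time \cite[Ch.~6]{gls}. Answer each of its queries $x$ with a violated bound,
or with a constraint from Lemma \ref{l:safe}. If neither is found, stop and return $x$.

For each $B$ this either proves that $B<\LP$, or returns a safe $x$ of cost at most $B$.
Thus the first successful $B$ satisfies
\begin{equation}\label{e:estimate}
B/2\le\LP\le\OPT\le\gamma B.
\end{equation}

\textbf{Step II: round. }
Run the procedure of Theorem \ref{t:select}. Its expected cost is at most
$\gamma B\le2\gamma\,\LP$. It remains to bound the running time.

Obtain each candidate from a basic solution of the relevant inequalities, after substituting the
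prefix $p$. By Cramer's rule, a common denominator of $(p,t)$ is a common denominator of $p$ times
a subdeterminant of the input matrix. Likewise $|t|$ is at most $1+\|p\|_\infty$ times a number
with polynomially many bits. So each stage adds polynomially many bits, and all labels have
polynomial length.

Each $D_v(t)$ is infinite or is one of the distances $\rho(u,v)$, and is found by at most $n$
feasibility tests. The recursion of Proposition \ref{p:line} has depth at most $\log^* n$, and can
be run on sets of at most $n$ points. In Lemma \ref{l:sample}, a waiting vertex accepts each pair
with probability at least $1/|X|$, and each comparison with $\theta$ needs $O(1)$ random bits on
average. The expected time is therefore polynomial. This proves (b).

Step I uses the sets $K_v$ only through the oracle, so (\ref{e:estimate}) has this consequence.

\begin{corollary}\label{c:oracle}
Given $G$ with integer weights, the dimension $d$, and an oracle which decides whether a set is
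allowable, one can estimate $\OPT$ within a factor $O(d^3\,2^{\log^* n})$ in deterministic
polynomial time.
\end{corollary}

\subsection{Special case: linear equations}
The dependence on $n$ disappears when the measurements are equations.

\begin{proposition}\label{p:affine}
If every $K_v$ is an affine subspace, then $\OPT\le(2d+3)(d+2)\,\LP$.
\end{proposition}

\begin{proof}
Take an optimum $x$, put $R:=1/(d+2)$, and draw one $r$ uniformly from $[0,R]$. Label $v$ by a
point of $C_v(r)$ which depends only on that subspace. Let $a:=\rho(u,v)$. If $r\ge a$, then by
(\ref{e:nest}) both $C_u(r)$ and $C_v(r)$ lie between $C_v(r+a)$ and $C_v(r-a)$.
A decreasing chain of affine subspaces, possibly ending in the empty set, changes at most $d+1$
times. So $u$ and $v$ get different labels with probability at most $(a+2a(d+1))/R$.
\end{proof}

\section{Failure of a constant gap: counterexamples}\label{s:lower}

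\subsection{A graph of interlacing multisets}
Define a graph $\Gamma(N,M)$. Its vertices are the multisets of $M$ elements of $\{1,\dots,N\}$.
Let $c_v(y)$ count the elements of $v$ which are at most $y$. Distinct vertices $u$ and $v$ are
adjacent if $|c_u(y)-c_v(y)|\le1$ for all $y$. Vertex $v$ carries the interval
\[
K_v:=[\min v,\ \max v]\subset\R .
\]
A set which is not allowable contains $u$ and $v$ with $\max u<\min v$. Then $c_u$ and $c_v$
differ by $M$ at $\max u$. Hence:
\begin{equation}\label{e:far}
\text{a set which is not allowable contains two vertices at distance at least }M.
\end{equation}
Since the intervals have integer endpoints, rounding labels down never increases the cost.
Define
\[
\beta(N,M):=\min_Y\ \max_{\{u,v\}}\ \Pr[Y_u\ne Y_v],
\]
where $Y$ ranges over random integer labellings, and $\{u,v\}$ over edges.
The graph $\Gamma(2,1)$ is one edge whose ends carry disjoint intervals, so $\beta(2,1)=1$.

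\subsection{Doubling the distance between conflicts}

\begin{lemma}\label{l:double}
For integers $N,b\ge2$ and $M\ge1$,
\[
\beta(b^{N-1},2M)\ge\beta(N,M)-2/b .
\]
\end{lemma}

\begin{proof}
Let $Y$ be an optimum random labelling of $\Gamma(b^{N-1},2M)$. We use it to label $\Gamma(N,M)$.

\textbf{Step I: a random map between the graphs. }
Independently of $Y$, choose blocks of integers $J_1\supset J_2\supset\dots\supset J_N$.
Here $J_1:=\{1,\dots,b^{N-1}\}$, and $J_{i+1}$ is chosen uniformly from the $b$ equal consecutive
blocks into which $J_i$ divides. Thus $J_N$ is a single point $z$. For a vertex $v$ of
$\Gamma(N,M)$, let $\phi(v)$ be the multiset of the $2M$ numbers
\[
\min J_i,\quad\max J_i\qquad(i\in v,\text{ with multiplicity}).
\]
We claim that $\phi$ sends adjacent vertices to adjacent or equal vertices.

Suppose $y<z$. No right endpoint is at most $y$. The left endpoint of $J_i$ is at most $y$ exactly
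when $i\le a$, for some $a$ depending only on $y$ and the blocks. So $c_{\phi(v)}(y)=c_v(a)$.
Suppose instead that $y\ge z$. No left endpoint exceeds $y$. The right endpoint of $J_i$ exceeds
$y$ exactly when $i\le a'$, for some $a'$ depending only on $y$ and the blocks. So
$c_{\phi(v)}(y)=2M-c_v(a')$. The claim follows.

\textbf{Step II: read off the depth of the label. }
Define
\[
Z_v:=\max\{i:\ Y_{\phi(v)}\in J_i\}.
\]
The integer points of $K_{\phi(v)}$ form the block $J_{\min v}$, so $Z_v\ge\min v$.

Put $i:=\max v$. If $i=N$ then $Z_v\le i$. Otherwise, $Z_v>i$ means $Y_{\phi(v)}\in J_{i+1}$.
The point $Y_{\phi(v)}$ is determined by $Y$ and $J_1,\dots,J_i$. Given these, it lies in
$J_{i+1}$ with probability at most $1/b$. So in both cases $\Pr[Z_v>\max v]\le1/b$.

Now $Y'_v:=\min\{Z_v,\max v\}$ is a random labelling of $\Gamma(N,M)$. It splits an edge $\{u,v\}$
only if $Y_{\phi(u)}\ne Y_{\phi(v)}$, or $Z_u>\max u$, or $Z_v>\max v$. By Step I this has
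probability at most $\beta(b^{N-1},2M)+2/b$.
\end{proof}

\subsection{Counterexample in one dimension}

\begin{proposition}\label{p:tower}
For each $j\ge1$ there is a graph $\Gamma_j=\Gamma(N_j,2^j)$ with at most $T_{j+3}$ vertices, and
there are non-negative edge weights of total $1$, such that
\[
\OPT\ge1/2,\qquad\LP\le2^{-j}.
\]
\end{proposition}

\textbf{Remark: } Zero weights are harmless, here and below. Discarding those edges preserves
$\OPT$ and does not increase $\LP$. Both quantities add over components, so some component has
$\OPT>0$ and a ratio at least as large.

\begin{proof}
Put $N_0:=2$, $b_j:=2^{j+2}$, and $N_j:=b_j^{\,N_{j-1}-1}$. By Lemma \ref{l:double},
\[
\beta(N_j,2^j)\ge1-\sum_{i\ge1}2/b_i=1/2 .
\]
By the minimax theorem there is a probability distribution $w$ on the edges under which every
labelling costs at least $1/2$. By (\ref{e:far}), the lengths $x_e=2^{-j}$ are feasible
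for (\ref{e:lp}).

The number of vertices is at most $a_j:=N_j^{2^j}$. We have $a_1=64\le T_4$ and
$a_2=2^{112}\le T_5$. For $j\ge3$, using $N_{j-1}\ge2^{j+1}$,
\[
\log_2a_j\le2^j(j+2)N_{j-1}\le N_{j-1}^3\le a_{j-1}.
\]
Hence $a_j\le T_{j+3}$ by induction.
\end{proof}

\subsection{Proof of Corollary \ref{c:tri}}\label{s:tri}
\begin{proof}
Give $s_i$ the set $(-\infty,i-1]$, give $t_j$ the set $[j,\infty)$, and give every other vertex
the set $\R$. The forbidden sets are the pairs $\{s_i,t_j\}$ with $i\le j$. So $\OPT$ is the
minimum multicut and, by duality, $\LP$ is the maximum total flow.
Theorem \ref{t:main}(a), with $k\le2\ell+1$, gives the upper bound.

For the lower bound, start from the weighted graph $\Gamma_j$. Attach two leaves $v^-$ and $v^+$
to each vertex $v$, by edges of weight $1$. Sort the leaves in increasing order of key, where
$v^-$ has key $\min v$ and $v^+$ has key $\max v+1/2$. Name the leaf in position $i$ as $s_i$ if it
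has the form $v^+$, and as $t_i$ otherwise. Give all unused names to isolated vertices.
Then $u^+$ must be separated from $v^-$ exactly when $\max u<\min v$.

A multicut either deletes a new edge, or is a feasible deletion set for $\Gamma_j$. Its weight is
therefore at least $1/2$. Every flow path uses at least $2^j$ old edges, whose total capacity
is $1$, so the flow is at most $2^{-j}$. This works for any $\ell\ge2T_{j+3}$, and so we may take
$j=\log^*\ell-O(1)$.
\end{proof}

\subsection{Higher dimensions: proof of Theorem \ref{t:main}(c)}
\begin{proof}
Put $j:=\log^* n-5\ge1$. Then $T_{j+3}<\log_2n$. Since $d\le\sqrt{\log_2n}$ and $\log_2 n\ge16$,
it follows that $T_{j+3}^{\,d}\le n$. It suffices to find an instance with at most
$T_{j+3}^{\,d}$ vertices and $\OPT/\LP\ge d\,2^{j-6}$. For $d=1$ use Proposition \ref{p:tower}.
For $d\ge2$ put $m:=\lfloor d/2\rfloor\ge d/3$. We work in $\R^{2m}\subseteq\R^d$.

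\textbf{Step I: a measure on the vertices of $\Gamma_j$. }
Let $\partial U$ denote the set of edges of $\Gamma_j$ with exactly one end in $U$. Consider
weights $\mu_U\ge0$ on the allowable sets, with $\sum_{U\ni v}\mu_U\ge1$ for every $v$.
Draw sets independently with probabilities proportional to $\mu_U$, and label each vertex by a
common point of the first set which contains it. As in Lemma \ref{l:sample}, an edge $e$ is split
with probability at most $\sum_{U:e\in\partial U}\mu_U$. Hence
\[
\sum_U\mu_U\,w(\partial U)\ge1/2 .
\]
By linear programming duality, there is a probability measure $\pi$ on the vertices with
\begin{equation}\label{e:expand}
w(\partial U)\ge\pi(U)/2\quad\text{for every allowable }U.
\end{equation}

\textbf{Step II: a product in which half the factors may be ignored. }
Take the Cartesian product of $m$ copies of $\Gamma_j$. An edge which changes entry $i$ of
$(v_1,\dots,v_m)$ along $e$ has weight
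\[
\frac{w(e)}m\prod_{i'\ne i}\pi(v_{i'}).
\]
The weights total $1$. Vertex $(v_1,\dots,v_m)$ carries the polytope of all
$(y,\lambda)\in\R^m\times[0,1]^m$ such that
\[
\sum_i\lambda_i\ge m/2,\qquad\lambda_i\min v_i\le y_i\le\lambda_i\max v_i\quad(1\le i\le m).
\]

\textbf{Step III: the relaxation. }
Given a set of product vertices, call $i$ \textit{conflicted} if their $i$th entries do not form an
allowable set of $\Gamma_j$. If at most $m/2$ indices are conflicted, the set is allowable.
Indeed, take $\lambda_i=y_i=0$ at conflicted indices, and elsewhere take $\lambda_i=1$ and a common
point $y_i$. So an inconsistent subtree has more than $m/2$ conflicted indices. By (\ref{e:far}) it
has at least $2^j$ edges in each of these directions. Uniform lengths give $\LP\le2/(m2^j)$.

\textbf{Step IV: the optimum. }
Fix a labelling, and a copy of $\Gamma_j$ in direction $i$. The vertices of this copy which share a
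label $(y,\lambda)$ with $\lambda_i>0$ form an allowable set of $\Gamma_j$, with common point
$y_i/\lambda_i$. Every boundary edge of such a set is split, and an edge bounds at most two of
them. By (\ref{e:expand}), the $w$-weight of the split edges of this copy is at least one quarter
of the $\pi$-measure of its vertices with $\lambda_i>0$.

Every label has $\lambda_i>0$ for at least $m/2$ indices. Averaging over directions and copies
gives $\OPT\ge1/8$. Therefore $\OPT/\LP\ge m2^{j-4}\ge d\,2^{j-6}$.
\end{proof}

\section{Limitations on the power of a feasibility oracle}

Darling et al.\ \cite{dar} observe that finding the forbidden sets may be the dominant expense.
It is then natural to count only oracle calls. The next result shows that the factor in
Corollary \ref{c:oracle} must grow almost linearly in $d$, and that linear growth is attainable
if other computation is free.

\begin{proposition}\label{p:oracle}
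Suppose $G$ and $d$ are known, and the convex sets are accessible only through an oracle which
decides whether a set is allowable.
\begin{enumerate}
\item[(a)] For every integer $\alpha\ge1$, a partition into allowable sets of cost at most
$\alpha\,\OPT$ can be found with $n^{(d+1)/\alpha+O(1)}$ calls and unlimited computation.
\item[(b)] Let $1\le\alpha<d$. An algorithm which, with probability at least $2/3$, outputs a
number between $\OPT$ and $\alpha\,\OPT$ needs at least $\frac13e^{(d/\alpha-1)/2}$ calls in the
worst case, even on a star with $2d$ leaves.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) We use the halving idea of Littlestone \cite{lit}. Fix a budget $B$ and put
$\theta:=n^{-(d+1)/\alpha}$. Let $\mathcal H$ be the set of partitions of cost at most $B$ which
split every forbidden set found so far. If $\mathcal H$ is empty, then $\OPT>B$.

Otherwise, call a set of at most $d+1$ vertices \textit{rare} if it lies within a block for less
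than a fraction $\theta$ of $\mathcal H$. Draw $\alpha$ members of $\mathcal H$ independently and
uniformly. The expected number of rare sets which lie within a block of their common refinement is
less than $n^{d+1}\theta^\alpha=1$. Choose $\alpha$ members for which there is none, and test the
blocks of the refinement. If all are allowable, we have a solution of cost at most $\alpha B$.
If not, $n$ further calls find a forbidden set within a block. It is not rare, so $\mathcal H$
loses at least a fraction $\theta$ of its members.

Initially $|\mathcal H|\le n^n$, so there are at most $1+\theta^{-1}n\ln n$ rounds.
Finish by binary search for $B$ among the at most $n^n$ costs of partitions.

(b) Give the star unit weights, and give its center the set $\R^d$. Leaf $i$ carries a hyperplane
$\langle a_i,y\rangle=c_i$, where any $d$ of the normals $a_i$ are independent. For a set $P$ of
leaves, take $c_i=0$ on $P$, and generic $c_i$ elsewhere. The linear dependence among any $d+1$
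normals has no zero coefficient. So a set is allowable exactly when it has at most $d$ leaves, or
all its leaves lie in $P$.

Put $s:=\lceil d/\alpha\rceil-1$. If $P$ is empty, then $\OPT=d$. If $P$ is a uniformly random set
of $2d-s$ leaves, then $\OPT\le s<d/\alpha$. The algorithm must distinguish these cases. A fixed
query has different answers in the two cases with probability at most
$(1-s/(2d))^{d+1}\le e^{-s/2}$. Run the algorithm on both with the same random bits. The runs must
differ with probability at least $1/3$, which requires at least $e^{s/2}/3$ calls.
\end{proof}

\textbf{Open Problem: } \textit{What is the correct power of $d$ in the integrality gap of
(\ref{e:lp})? For explicit inequalities, can a constant factor approximation be found in time
$f(d)$ times a fixed polynomial in the input size?}

\end{document}
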